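# Minimax and Structure-Adaptive Bounds for Bregman Score Matching with Mixed ReLU–ReQU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching estimates a log-density gradient through a loss that contains the Jacobian of the candidate. For Bregman losses, mixed ReLU–ReQU networks and bounded $m$-smooth scores on $\mathbb R^d$, the known mean-squared error is $n^{-2m/(4m+d)}$ up to logarithms. We add a penalty that compares the Jacobian of a network with its own finite differences. Over the same class, the error becomes $n^{-2m/(2m+2+d)}$, with no logarithmic factor and with a polynomial moment in place of exponential tails. The Jacobian of the fitted network estimates the log-density Hessian at rate $n^{-2(m-1)/(2m+2+d)}$. Both rates are minimax optimal up to constants. For possibly unbounded scores composed of functions of $d_*$ unknown linear forms, $d_*$ replaces $d$, and a data-driven estimator attains the score rate without knowing $m$ or $d_*$. For the unpenalized estimator we remove the logarithms from the known rate and, for large $m$, improve its exponent beyond $1/2$.

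## 1 Introduction

The score of a density does not involve its normalizing constant, and integration by parts turns its estimation into empirical risk minimization (Cox, 1985; Hyvärinen, 2005). Gutmann & Hirayama (2011) extended the criterion to Bregman divergences. Anonymous (2026) analyzed the resulting estimator over the mixed networks of Yang et al. (2025). Their main theorem gives the rate $n^{-2m/(4m+d)}(\log n)^{2m+8m/d}$ under exponential tails. The same exponent, which is always below $1/2$, appears in Shen et al. (2023).

Classical derivative estimation suggests the exponent $2m/(2m+2+d)$ instead (Stone, 1982). Wibisono et al. (2024) attained it up to logarithms for $m\le1$ with a kernel estimator. They also proved a lower bound for $m=1$, and Lewis et al. (2025) give univariate lower bounds. The closest result for empirical minimization is due to Bonis et al. (2026). They attain this exponent without logarithms on the torus, for densities bounded below, using the quadratic loss, a convex class of smooth fields and a penalty on derivatives of order $m$. Yakovlev et al. (2025) obtain fast rates in a Gaussian-noise model by constraining high-order derivatives of GELU networks. Both analyses control the Jacobian through Gagliardo–Nirenberg inequalities, which require derivatives that networks with ReLU layers lack. A first-order gradient penalty avoids this requirement, but the rate that Xie et al. (2026) prove for it in a related problem is slower than their lower bound.

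The difficulty is that a network can oscillate with tiny amplitude and slope of order one. The variance of the loss then stays large while the score error vanishes. Our penalty detects these oscillations, yet it is zero on polynomials of a prescribed degree. It restores a variance–risk inequality at a bias cost of $h^{2m}$, where $h$ is the difference step. Because the network class is unchanged, the estimator also keeps the ability to exploit compositional structure that is known from deep regression (Schmidt-Hieber, 2020). To avoid logarithms we use very deep networks of fixed width, as Ou & Bölcskei (2024) did in univariate regression, and we divide their depth among dyadic shells of $\mathbb R^d$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 records their limitations. All proofs are in the appendices.

## 2 Problem setup

### 2.1 Notation

The sample $\mathcal D=(X_1,\dots,X_n)$, $n\ge3$, and a further point $X$ are drawn independently from a density $p$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|u\|^2=\mathbb E|u(X)|^2$. Let $Q_R$ be the cube $\{|x|_\infty\le R\}$, and let $\langle x\rangle=1+|x|_\infty$.

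For integer $m$, the $C^m$ norm means the $W^{m,\infty}$ norm: the largest essential supremum of any partial derivative, of order at most $m$, of any coordinate. For other $m$ it is the usual Hölder norm. A *dyadic* number has the form $2^{-j}$. The symbols $\lesssim$ and $\asymp$ hide only constants that depend on the fixed parameters of the assumptions and the estimator.

### 2.2 Score and Bregman loss

The target is $s^*=\nabla\log p$. A convex generator $\phi$ defines $D_\phi(u,v)=\phi(u)-\phi(v)-\nabla\phi(v)^\top(u-v)$ and the excess risk $\mathcal E(f)=\mathbb ED_\phi(s^*(X),f(X))$. The observable loss is
$$\ell_\phi(f;x)=-\phi(f(x))+\nabla\phi(f(x))^\top f(x)+\operatorname{Tr}\big(\nabla^2\phi(f(x))J_f(x)\big).$$

### 2.3 Network class and estimator

We use the class of Anonymous (2026). Fix an integer $r\ge1$, which will be an upper bound on the smoothness.

**Definition 1 (Mixed networks).** A mixed network of size $(W,L)$ has $L_1$ ReLU layers, then $L_2$ layers with activation $\mathrm{ReQU}(z)=z_+^2$, and an affine output in $\mathbb R^d$. Each hidden layer has at most $W$ neurons, $L_1+L_2\le L$, and $L_2\le c_{\rm term}\log(eL)$. Here $c_{\rm term}$ is a sufficiently large constant depending on $d,r$, and the weights are unrestricted. The class $\mathcal F_{W,L}$ consists of the networks with $|f|_\infty\le M$ and $|J_f|\le B$ almost everywhere.

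As in that paper, $J_f(x)$ is evaluated by the chain rule with $\mathrm{ReLU}'(0)=0$, and is reset to zero if its norm exceeds $B$. This is a version of the weak Jacobian.

Let $D_tf(x)$ be the matrix whose $j$th column is
$$\sum_{k=1}^r(-1)^{k-1}\binom rk\frac{f(x+kte_j)-f(x)}{kt}.$$
If $f$ is a polynomial of degree at most $r$, the quotient is a polynomial in $k$ of degree below $r$. Its $r$th difference vanishes, so $D_tf=J_f$. For dyadic $h\ge1/n$, put
$$\pi_h(f;x)=\max_{t\text{ dyadic},\ 1/n\le t\le h}t^2\,|J_f(x)-D_tf(x)|^2 .$$
Our estimator $\widehat s$ minimizes
$$\frac1n\sum_{i=1}^n\big\{\ell_\phi(f;X_i)+\pi_h(f;X_i)\big\}\qquad\text{over }f\in\mathcal F_{W,L}.\tag{1}$$
Throughout, a minimizer is any measurable choice whose criterion is within $1/n$ of the infimum.

The scales $t<h$ are needed only when $h$ is selected from the data. Pang et al. (2020) used finite differences in score matching to save computation. Here they constrain the exact Jacobian, which remains in the loss.

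We measure the size of the class by
$$V=V(W,L)=W^2L\min\{WL+\log n,\ L\log n\}.$$
Thus $V\le W^2L^2\log n$ always, and $V\asymp L^2$ when $W$ is fixed and $L\ge\log n$.

## 3 Main theoretical results

### 3.1 Bregman score estimation with bounded smooth scores

The first three assumptions are those of Anonymous (2026, Theorem 1).

**Assumption 1 (Density).** The density $p$ is positive and continuously differentiable.

**Assumption 2 (Score regularity).** For an integer $m\ge2$, $\|s^*\|_{C^m(\mathbb R^d)}\le H_0$.

**Assumption 3 (Generator).** The generator is twice continuously differentiable near $Q_M$. On $Q_M$, its Hessian is $L_\phi$-Lipschitz and has eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$.

Whenever Assumption 2 is in force, we take $r=m$ and fix $M>H_0$ and $B>dH_0$.

**Theorem 1 (Mean-squared score and Jacobian error).** *Under Assumptions 1–3 there is a constant $C_0$ with the following property. Suppose that $\varrho\ge1$ and*
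$$W\ge C_0,\qquad L\ge C_0\log(e\varrho),\qquad WL\ge C_0\varrho^{d/2},\qquad V\le n/C_0.$$
*Let $h$ be the largest dyadic number not exceeding $(V/n)^{1/(2m+2)}$, and let $\varepsilon=(WL)^{-2m/d}$. Then*
$$\mathbb E_{\mathcal D}\big[\|\widehat s-s^*\|^2+h^2\|J_{\widehat s}-J_{s^*}\|^2\big]\lesssim\Big(\frac Vn\Big)^{\frac m{m+1}}+\mathsf A+\mathbb P(|X|_\infty>\varrho),\tag{2}$$
*where*
$$\mathsf A=\varepsilon^2\,\mathbb E\min\{\varrho^{2m},\langle X\rangle^{2m+2}\}+(\varrho^m\varepsilon)^{2m}\ \le\ 2\varrho^{2m}(WL)^{-4m/d}.$$

*Remark 1.* The bound of Anonymous (2026) covers only the score error and reads
$$\Big(\frac{W^2L^2\log(eWL)}n\Big)^{1/2}+\varrho^{2m}\Big(\frac{WL}{\log(eW)\log(eL)}\Big)^{-4m/d}+\mathbb P(|X|_\infty>\varrho).$$
In (2) the sampling exponent rises from $1/2$ to $m/(m+1)$. The approximation term loses its logarithms, and a moment can replace the radius in its leading part. Up to the constant, our first three size conditions follow from their capacity condition.

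**Assumption 4 (Polynomial moment).** $\mathbb E|X|^{2m+4}\le K_0$.

**Corollary 1 (Convergence rates).** *Under Assumptions 1–4, fix $W\ge C_0$, take $L=\lceil n^{d/(4m+4+2d)}\rceil$, and choose $h$ as in Theorem 1. For all large $n$,*
$$\mathbb E_{\mathcal D}\mathcal E(\widehat s)\asymp\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\lesssim n^{-\frac{2m}{2m+2+d}},\qquad \mathbb E_{\mathcal D}\|J_{\widehat s}-\nabla^2\log p\|^2\lesssim n^{-\frac{2(m-1)}{2m+2+d}}.$$

### 3.2 Unbounded scores with unknown structure

**Assumption 5 (Compositional score).** Let $m\in[1,r]$ be real and let $d_*\in\{1,\dots,d\}$. The score is a composition of at most $K$ maps between spaces of dimension at most $K$. Each map is a sum of at most $K$ terms $x\mapsto u(Ax)$, where $A$ has $d_*$ rows, $|A|\le H$, and $\|u\|_{C^m(Q_R)}\le HR^H$ for all $R\ge1$.

The matrices and functions are unknown. With $d_*=d$, this covers all scores whose local $C^m$ norms grow polynomially, including finite Gaussian mixtures. Subject to the same growth condition, it covers independent component models with $d_*=1$, and Markov random fields with cliques of size at most $d_*$.

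Set $\gamma=1/(2r+2+d)$ and $M=B=n^\gamma$. Fix a sufficiently large width $W=W(d,r,K)$.

**Theorem 2 (Structure-adaptive rates).** *Suppose Assumptions 1 and 5 hold, Assumption 3 holds on all of $\mathbb R^d$, and $\mathbb E|X|^q\le K_0$ for a sufficiently large $q=q(d,r,K,H)$. The following hold for all large $n$.*

*(a) Let $h$ be the largest dyadic number not exceeding $n^{-1/(2m+2+d_*)}$, and let $L=\lceil h^{-d_*/2}\rceil$. Then*
$$\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\lesssim n^{-\frac{2m}{2m+2+d_*}},\qquad\mathbb E_{\mathcal D}\|J_{\widehat s}-J_{s^*}\|^2\lesssim n^{-\frac{2(m-1)}{2m+2+d_*}}.\tag{3}$$

*(b) Add $\kappa V(W,L)/(nh^2)$ to (1), and minimize jointly over dyadic $h\in[1/n,n^{-\gamma}]$, $L\in\{2,\dots,n\}$ and $f\in\mathcal F_{W,L}$. If $\kappa$ is a sufficiently large constant depending on $d,r,\phi$, the first bound in (3) still holds. This estimator uses neither $m$ nor $d_*$.*

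### 3.3 Matching lower bounds

Let $p_0$ be a positive smooth density and let $\eta>0$. Write $\mathcal P(p_0,\eta)$ for the set of densities proportional to $p_0(x)e^{u(x_1,\dots,x_{d_*})}$, where $u$ is smooth, supported in $(0,1)^{d_*}$, and satisfies $\|u\|_{C^{m+1}}\le\eta$.

**Theorem 3 (Minimax lower bounds).** *Let $m\ge1$. Over $\mathcal P(p_0,\eta)$, the minimax squared $L^2(p)$ risks for $s^*$ and $J_{s^*}$ are at least positive constants times the respective rates in (3).*

If $p_0$ satisfies Assumptions 2 and 4 with strict inequalities, then for $d_*=d$ and small $\eta$ so does every member of $\mathcal P(p_0,\eta)$. If $p_0$ is standard Gaussian, every member satisfies the conditions of Theorem 2, provided $K\ge d+1$ and $H,K_0$ are large. For these classes, Corollary 1 and Theorem 2 are therefore optimal up to constants.

### 3.4 Bregman score matching without the penalty

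Let $\widetilde s$ minimize $n^{-1}\sum_i\ell_\phi(f;X_i)$ over $\mathcal F_{W,L}$. This is the estimator of Anonymous (2026).

**Theorem 4 (Unpenalized minimization).** *Under Assumptions 1–4, the following hold for all large $n$.*

*(a) With $W$ a large constant and $L=\lceil n^{d/(8m+2d)}\rceil$, we have $\mathbb E_{\mathcal D}\|\widetilde s-s^*\|^2\lesssim n^{-2m/(4m+d)}$.*

*(b) Suppose also that $\mathbb Ee^{c|X|}\le K_0$ for some $c>0$. With $L=1+\lceil\log_2(2md)\rceil$ and $W=\lceil n^{3d/(10m+2(L+3)d)}\rceil$,*
$$\mathbb E_{\mathcal D}\|\widetilde s-s^*\|^2\lesssim n^{-\frac{3m}{5m+(L+3)d}}(\log n)^{2m}.$$

*(c) Take $W,L,h$ from Corollary 1. Restrict the minimization to networks that, on each cell of the grid $h\mathbb Z^d$, are polynomials of degree below $2m$ in each variable. Then $\widetilde s$ attains both rates of Corollary 1.*

*Remark 2.* The exponent in (b) exceeds $2m/(4m+d)$ when $2m>(2L+3)d$, and it tends to $3/5$ as $m\to\infty$ with $d$ fixed. So the earlier exponent is not sharp in general, even for the unmodified estimator.

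## 4 Conclusion and Limitations

A first-order penalty makes Bregman score matching over mixed networks minimax optimal on the full space, for both the score and its Jacobian. For the score, the method adapts to unknown smoothness and compositional dimension with no logarithmic loss.

We do not determine the exact rate of the unpenalized minimizer over the whole class. The guarantees assume near-exact minimization under global envelopes, and we give no training analysis or experiments. The optimal rates use polynomial depth and unrestricted weights. Constants depend on $d$, and the moment orders are not optimized. Theorem 2(b) makes no claim about the Jacobian.

## References

Anonymous. Non-asymptotic bounds for Bregman score matching with mixed ReLU–ReQU networks. Submission to ICLR 2027, 2026.

A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 1999.

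P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

T. Bonis, T. M. Pham Ngoc, and V. C. Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084, 2026.

D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, 1985.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

M. Gutmann and J. Hirayama. Bregman divergence as general framework to estimate unnormalized statistical models. *UAI*, 2011.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

R. Lewis, O. Feng, H. Reeve, M. Xu, and R. Samworth. Learning the score under shape constraints. arXiv:2512.14624, 2025.

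T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

T. Pang, K. Xu, C. Li, Y. Song, S. Ermon, and J. Zhu. Efficient learning of generative models via finite-difference score matching. *NeurIPS*, 2020.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

G. Shen, Y. Jiao, Y. Lin, and J. Huang. Differentiable neural networks with RePU activation. arXiv:2305.00608, 2023.

J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

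M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

A. Wibisono, Y. Wu, and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.

C. Xie, J. Blanchet, and R. Xu. Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237, 2026.

K. Yakovlev, A. Markovich, and N. Puchkin. Implicit score matching meets denoising score matching. arXiv:2512.24378, 2025.

Yahong Yang, Y. Wu, H. Yang, and Y. Xiang. Nearly optimal approximation rates for deep super ReLU networks on Sobolev spaces. arXiv:2310.10766v5, 2025.

Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

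## A Proof notation and appendix organization

Write $Pg=\mathbb Eg(X)$ and $P_ng=n^{-1}\sum_ig(X_i)$, using outer expectations for suprema where necessary. Put
$$\psi_{h,f}=\ell_\phi(f;\cdot)+\pi_h(f;\cdot),\qquad\mathcal R_h(f)=\mathcal E(f)+P\pi_h(f).$$

In Appendices B and C we assume that Assumption 1 holds, that $\|s^*\|<\infty$, and that Assumption 3 holds on a convex set containing $Q_M$ and the range of $s^*$. We take $d\le W\le n$ and $2\le L\le n$. All difference steps lie in $[1/n,\bar h]$, where $\bar h\le1/\max\{1,M,B\}$. Define
$$\tau=\mathbb P\big(p(X)>2p(X+z)\text{ for some }z\in Q_{r\bar h}\big).$$
Constants in these two appendices depend only on $d,r,c_{\rm term},\lambda,\Lambda,L_\phi$, and on $\kappa$ where it occurs.

Appendix B proves the variance bound and Appendix C the oracle inequality. Appendix D constructs a comparison network, and Appendix E proves the theorems.

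## B Population calculus and the variance bound

For a candidate $f$, the field $v=\nabla\phi\circ f$ is bounded and Lipschitz, and $\nabla p=ps^*$ is integrable. Hence $pv\in W^{1,1}(\mathbb R^d)$, and its divergence integrates to zero. Together with Taylor's formula, this gives the known relations
$$P\ell_\phi(f)=\mathcal E(f)-P\phi(s^*),\qquad\tfrac\lambda2\|f-s^*\|^2\le\mathcal E(f)\le\tfrac\Lambda2\|f-s^*\|^2.\tag{B.1}$$

**Lemma B.1 (Variance–risk inequality).** *Let $f,g$ be candidates, let $h,h'$ be steps, and put $t=\min\{h,h'\}$. Then $|\psi_{h,f}-\psi_{h',g}|\lesssim\bar h^{-2}$ and*
$$P(\psi_{h,f}-\psi_{h',g})^2+\|J_f-J_g\|^2\lesssim t^{-2}\{\mathcal R_h(f)+\mathcal R_{h'}(g)+M^2\tau\}.$$

*Proof.* The penalty lets us replace Jacobians by shifted values, and small shifts change the density very little.

**Step 1: Bound the loss increments.** The gradient of $u\mapsto\nabla\phi(u)^\top u-\phi(u)$ is $\nabla^2\phi(u)u$. The envelopes and the Lipschitz property of the Hessian therefore give
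$$|\ell_\phi(f)-\ell_\phi(g)|\lesssim(M+B)|f-g|+|J_f-J_g|\lesssim\bar h^{-2}.\tag{B.2}$$
Since $f$ is $B$-Lipschitz, $|D_uf|\lesssim B$ for every step $u$. Thus $\pi_h(f)\lesssim h^2B^2\le1$, and $P\pi_h(f)^2\lesssim P\pi_h(f)$.

**Step 2: Bound the Jacobian difference.** The scale $t$ occurs in both penalties, so
$$t|J_f-J_g|(x)\le\pi_h(f;x)^{1/2}+\pi_{h'}(g;x)^{1/2}+C\sum_{j=1}^d\sum_{k=0}^r|f-g|(x+kte_j).$$
For $z\in Q_{r\bar h}$, splitting on the event that defines $\tau$ gives
$$\mathbb E|f-g|^2(X+z)\le2\|f-g\|^2+4dM^2\tau.$$
By (B.1), $\|f-g\|^2\le(4/\lambda)\{\mathcal E(f)+\mathcal E(g)\}$. This proves the Jacobian bound. The loss bound follows from Step 1, since $M+B\le2/t$. ∎

## C Empirical-process tools and the oracle inequality

**Lemma C.1 (Empirical entropy).** *On any $n$ points, the class $\{\psi_{h,f}:f\in\mathcal F_{W,L}\}$ has a $1/n$-cover in the maximum norm by at most $e^{CV}$ of its members. The same holds without the penalty.*

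*Proof.* We count sign patterns in two ways, following Goldberg & Jerrum (1995) and Bartlett et al. (2019). A list of $T$ real polynomials of degree at most $D$ in $k$ variables has at most $(8eD(T+k))^k$ sign patterns in $\{-1,0,1\}^T$ (Warren, 1968; Goldberg & Jerrum, 1995).

**Step 1: Reduce to polynomials.** The losses depend on outputs and Jacobians at $O(n\log n)$ points. By (B.2), $\ell_\phi$ is $O(n)$-Lipschitz in these values. The penalty is $O(1)$-Lipschitz in them, because $\pi_h^{1/2}$ is $O(1)$-Lipschitz and bounded. It therefore suffices to locate each value on a grid in $[-n,n]$ of spacing $cn^{-2}$.

Fix one of the at most $(L+1)^2$ pairs $(L_1,L_2)$, and pad each layer to width $W$. There are $O(W^2L)$ parameters. Once the active neurons at an input are specified, all preactivations, outputs and chain-rule Jacobian entries are polynomials in the parameters. Their degree is at most $(L+2)2^{L_2}$, whose logarithm is $O(\log(eL))$. The test $|J_f|^2>B^2$ has at most twice this degree.

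**Step 2: Count all activation sets at once.** For each point and each of the at most $2^{WL}$ activation sets, list the preactivations, the norm test, and the comparisons of outputs and Jacobian entries with the grid. The list has $\log T\lesssim WL+\log n$. Its signs determine the true activation set, by induction over layers, and then every grid location. The logarithm of the number of patterns is $O(W^2L(WL+\log n))$.

**Step 3: Count layer by layer.** Alternatively, refine parameter space by the signs of one layer at a time, and finally by the norm tests and grid comparisons. There are at most $L+1$ stages. At each stage, each current region needs only polynomially many comparisons in $n$. This gives $O(W^2L^2\log n)$.

Use the smaller count, and choose one member of $\mathcal F_{W,L}$ for each pattern that the class realizes. ∎

The next lemma is a form of offset symmetrization (Liang et al., 2015).

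**Lemma C.2 (Offset inequality).** *Let $0<\theta\le1$, and let $|g|\le1/\theta$ for all $g\in\mathcal G$. Suppose that on any $n$ points $\mathcal G$ has a $1/n$-cover by at most $e^v$ of its members. Then*
$$Z=\sup_{g\in\mathcal G}\{(P-P_n)g-\theta Pg^2\}\quad\text{satisfies}\quad\mathbb E_{\mathcal D}e^{2n\theta Z/9}\le e^{v+2}.$$

*Proof.* Put $\tilde g=g-\theta g^2/2$, so that $|\tilde g|\le3|g|/2$. The expression in braces equals $(P-P_n)\tilde g-\frac\theta2(P+P_n)g^2$. Introduce an independent copy of the sample and independent signs $\sigma_i$. With $\eta=4\theta/9$, Jensen's inequality and convexity give
$$\mathbb Ee^{\eta nZ/2}\le\mathbb E\exp\Big(\eta\sup_g\sum_i\big\{\sigma_i\tilde g(X_i)-\tfrac\theta2g(X_i)^2\big\}\Big).$$
Each summand is 3-Lipschitz in $g(X_i)$, so passing to the cover costs a factor $e^{3\eta}\le e^2$. For a fixed member of the cover, the expectation over signs is at most
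$$\exp\Big\{\big(\tfrac98\eta^2-\tfrac12\eta\theta\big)\sum_ig(X_i)^2\Big\}=1.$$
Summing over the cover proves the claim. ∎

**Proposition C.1 (Oracle inequality).** *Let $\mathcal M$ be a set of at most $n^2$ pairs $\mu=(h,L)$, and put $\Delta_\mu=V(W,L)/(nh^2)$. Let $(\widehat h,\widehat L,\widehat s)$ minimize $P_n\psi_{h,f}+\kappa\Delta_\mu$ over $\mu\in\mathcal M$ and $f\in\mathcal F_{W,L}$. If $\kappa$ is sufficiently large, then for every $\mu_0=(h_0,L_0)\in\mathcal M$ and $f_0\in\mathcal F_{W,L_0}$,*
$$\mathbb E_{\mathcal D}\mathcal R_{\widehat h}(\widehat s)\lesssim\mathcal R_{h_0}(f_0)+\Delta_{\mu_0}+M^2\tau.$$
*When $\mathcal M$ is a single pair, $\widehat s$ is the estimator (1).*

*Proof.* We use penalized model selection (Barron et al., 1999), with a separate reference function in each model. This charges the entropy of a model only at its own step size.

**Step 1: Bound the fluctuations.** Choose a deterministic $f_\mu\in\mathcal F_{W,L}$ that minimizes $\mathcal R_h$ within $1/n$. Apply Lemma C.2 to two classes:

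- $\{\psi_{h,f}-\psi_{h,f_\mu}:f\in\mathcal F_{W,L}\}$, with $\theta=ch^2$ and $v=CV$;
- the singleton $\{\psi_{h,f_\mu}-\psi_{h_0,f_0}\}$, with $\theta=c\min\{h,h_0\}^2$ and $v=0$.

For small $c$, Lemma B.1 verifies the hypotheses and bounds the terms $\theta Pg^2$. Apply Markov's inequality at probability $n^{-6}$ to each class. Since $V\ge\log n$,
$$\frac{\log n}{n\min\{h,h_0\}^2}\le\Delta_\mu+\Delta_{\mu_0}.$$
Also $\mathcal R_h(f_\mu)\le\mathcal R_h(f)+1/n$. Thus, with probability at least $1-2n^{-4}$, simultaneously for all $\mu$ and $f$,
$$(P-P_n)(\psi_{h,f}-\psi_{h_0,f_0})\le\tfrac12\{\mathcal R_h(f)+\mathcal R_{h_0}(f_0)+M^2\tau\}+\kappa_0(\Delta_\mu+\Delta_{\mu_0}),$$
where $\kappa_0$ does not depend on $\kappa$.

**Step 2: Use minimality.** At the minimizer,
$$P_n(\psi_{\widehat h,\widehat s}-\psi_{h_0,f_0})\le\kappa(\Delta_{\mu_0}-\Delta_{\widehat\mu})+1/n.$$
Add the two inequalities. By (B.1), the left side becomes $\mathcal R_{\widehat h}(\widehat s)-\mathcal R_{h_0}(f_0)$. For $\kappa\ge\kappa_0$ the coefficient of $\Delta_{\widehat\mu}$ is nonpositive, and rearranging gives the bound on this event. Off the event, the same difference is $O(n^2)$ by Lemma B.1, and so contributes $O(n^{-2})$. ∎

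## D Simultaneous approximation and global admissibility

We use the following known result. For $m>0$ and $k\ge1$ there are $C,L_*$ such that, whenever $W\ge25k+31$ and $L\ge L_*$, every scalar $u\in C^m([0,1]^k)$ is uniformly within $C\|u\|_{C^m}(WL)^{-2m/k}$ of a ReLU network of width $W$ and depth $L$. Yang (2024, Theorem 2.1) proves this for all large $W$. Siegel (2023, Theorem 1) proves it for $W=25k+31$, which covers the remaining widths after a change of $C$.

**Lemma D.1 (Approximation on cubes).** *Under Assumption 2 or 5 there are $a\ge0$ and $b\ge1$ with the following properties for every $R\ge1$. First, $\|s^*\|_{C^m(Q_R)}\lesssim R^a$. Second, for $W,L$ above fixed thresholds, some ReLU network of width $W$ and depth $L$ is within $CR^b(WL)^{-2m/d_*}$ of $s^*$ on $Q_R$.*

*Under Assumption 2 one may take $(a,b,d_*)=(0,m,d)$. Under Assumption 5, the exponents $a,b$ depend only on $r,K,H$, and the width threshold only on $d,K$.*

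*Proof.* Under Assumption 2, rescale $Q_R$ to the unit cube and approximate the coordinates in parallel.

Under Assumption 5, each intermediate image of $Q_R$ lies in a cube whose radius is polynomial in $R$. On that cube, the next map has polynomially bounded $C^m$ norm and Lipschitz constant. Since $m\ge1$, the chain rule gives the first claim. For the second, approximate every coordinate of every $u$ on the relevant $d_*$-dimensional cube, and clip each intermediate output to its cube. Clipping is a ReLU operation and does not increase the error. Each of the at most $K$ compositions multiplies the earlier error by a polynomial in $R$. ∎

**Proposition D.1 (Comparison network).** *In the setting of Lemma D.1, let $\varrho\ge1$ and $0<\delta\le1/(4r)$. Suppose that $W$ exceeds a threshold depending only on $d,r$ (and $K$ under Assumption 5), and that*
$$L\ge C\{\log(e\varrho)+\log(1/\delta)/\log W\}.$$
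*Put $\varepsilon=(WL)^{-2m/d_*}$ and*
$$\xi(x)=\langle x\rangle^a\delta^m+\min\{\varrho^b,\langle x\rangle^{b+1}\}\,\varepsilon.$$
*There is a mixed network $f_0$ of size $(W,L)$ with the following properties.*

1. *Almost everywhere on $Q_\varrho$, and for every $h\le\delta$,*
$$|f_0-s^*|+\delta|J_{f_0}-J_{s^*}|+\pi_h(f_0)^{1/2}\lesssim\xi.$$
2. *The supremum over $\mathbb R^d$ of each $|f_{0,i}|$ exceeds that of $|s^*_i|$ over $Q_{2\varrho}$ by at most $C\sup_{Q_{2\varrho}}\xi$. For first partial derivatives, the corresponding excess is at most $C\delta^{-1}\sup_{Q_{2\varrho}}\xi$.*
3. *On each cell of $\delta\mathbb Z^d$, $f_0$ is a polynomial of degree below $2r$ in each variable.*

*Proof.* We first approximate values by a ReLU network. Interpolating that network on a grid then supplies the derivative bounds.

**Step 1: Divide the depth among shells.** Let $k_*$ be the least integer with $2^{k_*}\ge3\varrho$, and let $W',L'$ be integers comparable to small fixed fractions of $W,L$. For $0\le k\le k_*$, take $g_k$ from Lemma D.1 on $Q_{2^{k+1}}$, with width $W'$ and depth
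$$C+\big\lceil L'\big(2^{-kd_*/(2m)}+2^{(k-k_*)bd_*/(2m)}\big)\big\rceil.$$
Its error is $O(\min\{2^{k(b+1)},\varrho^b\}\varepsilon)$. The depths sum to $O(L'+k_*)$.

Let $\Theta_k(x)=\sum_j(|x_j|-2^k)_+$, and let $\operatorname{clip}(y;t)=(y+t)_+-(y-t)_+-t$ act coordinatewise. Define
$$G_{k_*}=g_{k_*},\qquad G_k=g_k+\operatorname{clip}(G_{k+1}-g_k;\Gamma\Theta_k),\qquad\Gamma=2\max_k\sup_{Q_{2^{k_*}}}|g_k|.$$
Each coordinate of $G_k$ lies between those of $g_k$ and $G_{k+1}$. Moreover, $G_k=g_k$ on $Q_{2^k}$, and $G_k=G_{k+1}$ on $Q_{2^{k_*}}\setminus Q_{2^{k+1}}$.

Hence $g=G_0$ equals $g_0$ on $Q_1$, and lies between $g_k$ and $g_{k+1}$ on $Q_{2^{k+1}}\setminus Q_{2^k}$ for $k<k_*$. This gives $|g-s^*|\lesssim\xi$ on $Q_{3\varrho}$. Computing the $g_k$ in sequence, while carrying $x$ and the current $G_k$, realizes $g$ with width $W'+O(d)$ and depth $O(L'+k_*)$.

**Step 2: Interpolate.** On each interval $[i,i+1]$, use Lagrange interpolation at the nodes $i-r+1,\dots,i+r$. The cardinal function $\chi$ of this scheme is even, continuous and supported in $[-r,r]$. Between consecutive integers it is a polynomial of degree below $2r$. The operator
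$$I_\delta g(x)=\sum_{k\in\mathbb Z^d}g(\delta k)\prod_{j=1}^d\chi(x_j/\delta-k_j)$$
reproduces polynomials of degree below $2r$. Choose $\varrho'\in\delta\mathbb Z\cap[\varrho+\frac12,\varrho+1]$, let $\Pi$ be the projection onto $Q_{\varrho'}$, and set $f_0=(I_\delta g)\circ\Pi$. Property 3 is immediate.

Take $x\in Q_{\varrho'}$ off the grid hyperplanes, and let $T$ be the Taylor polynomial of $s^*$ at $x$ of degree $\lceil m\rceil-1$. On $x+Q_{2r\delta}$ we have $|g-T|\lesssim\xi(x)$. Since $I_\delta g-T=I_\delta(g-T)$, it follows that
$$|I_\delta g-T|\lesssim\xi(x)\ \text{ on }x+Q_{r\delta},\qquad\delta|J_{I_\delta g}(x)-J_T(x)|\lesssim\xi(x).$$
We have $T(x)=s^*(x)$ and $D_tT=J_T$. If $m>1$, then $J_T(x)=J_{s^*}(x)$. If $m=1$, then $J_T=0$ and $\delta|J_{s^*}|\lesssim\xi$. For $x\in Q_\varrho$, all points used by the penalty lie in $Q_{\varrho'}$, so Property 1 follows.

The same estimates give the bounds of Property 2 on $Q_{\varrho'}$. As in Anonymous (2026, Lemma D.5), composition with $\Pi$ increases neither the supremum nor the Lipschitz constant in any coordinate direction. The bounds therefore hold on $\mathbb R^d$.

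**Step 3: Realize the interpolant.** We split the grid into residue classes, as in Yarotsky (2018). For $\nu\in\{0,\dots,4r-1\}$, put
$$\alpha_\nu(y)=\operatorname{dist}(y,\nu+4r\mathbb Z),\qquad\beta_\nu(y)=y+r-\alpha_\nu(y+r).$$
If $|y-k|\le r$ for some $k\in\nu+4r\mathbb Z$, then $\alpha_\nu(y)=|y-k|$ and $\beta_\nu(y)=k$. Otherwise $\chi(\alpha_\nu(y))=0$. Therefore
$$I_\delta g(\delta y)=\sum_{\nu\in\{0,\dots,4r-1\}^d}g\big(\delta\beta_{\nu_1}(y_1),\dots,\delta\beta_{\nu_d}(y_d)\big)\prod_{j=1}^d\chi(\alpha_{\nu_j}(y_j)).\tag{D.1}$$

One ReLU layer computes $\Pi$. After that, only $O(\varrho/\delta)$ periods of each triangular wave $\alpha_\nu$ are needed. A ReLU layer with $w$ neurons computes $y\mapsto\operatorname{dist}(wy,2\mathbb Z)$ on $[0,1]$, and composing such layers multiplies their frequencies (Telgarsky, 2016). With $w\asymp W$, the waves thus cost depth $O(1+\log(\varrho/\delta)/\log W)$. They are followed by $(4r)^d$ parallel copies of $g$.

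For $y\ge0$, $\chi(y)$ is a polynomial in the projections of $y$ onto $[0,1],\dots,[r-1,r]$. Hence (D.1) is a fixed polynomial in a fixed number of ReLU outputs. A ReQU block of constant size evaluates it exactly, using $z^2=\mathrm{ReQU}(z)+\mathrm{ReQU}(-z)$ and $4uv=(u+v)^2-(u-v)^2$. If the fractions defining $W',L',w$ are small enough, the whole network has size $(W,L)$. ∎

## E Proofs of the main theorems and corollary

### E.1 Proofs of Theorem 1 and Corollary 1

**Step 1: Check admissibility.** Take $\bar h=h$. We have $h\ge1/n$, and $h$ is as small as needed when $C_0$ is large. In particular $h\le1/\max\{1,M,B\}$ and $dH_0rh\le\log2$. The last inequality gives $\tau=0$.

Apply Proposition D.1 with
$$\delta=\max\{h,\ \varepsilon^{1/m},\ C_1\varrho^m\varepsilon\}.$$
Its depth condition holds for large $C_0$, because $\log(1/\delta)/\log W\lesssim\log(eL)$. Also $\xi/\delta\le\delta^{m-1}+1/C_1$. Choose $C_1$ large, and then $C_0$ large enough to make $\delta$ small. The excesses in Property 2 then fall below $M-H_0$ and $B/d-H_0$, so $f_0\in\mathcal F_{W,L}$.

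**Step 2: Combine the errors.** Use Property 1 on $Q_\varrho$ and the envelopes outside it. This gives
$$\mathcal R_h(f_0)+h^2\|J_{f_0}-J_{s^*}\|^2\lesssim P\xi^2+\mathbb P(|X|_\infty>\varrho)\lesssim h^{2m}+\mathsf A+\mathbb P(|X|_\infty>\varrho).$$
By Proposition C.1, $\mathbb E_{\mathcal D}\mathcal R_h(\widehat s)$ obeys the same bound with $V/(nh^2)$ added. By Lemma B.1,
$$h^2\|J_{\widehat s}-J_{f_0}\|^2\lesssim\mathcal R_h(\widehat s)+\mathcal R_h(f_0).$$
Since $h^{2m}\asymp V/(nh^2)\asymp(V/n)^{m/(m+1)}$, (B.1) and the triangle inequality prove (2).

**Step 3: Choose the radius.** In Corollary 1 we have $V\asymp L^2$, $h\asymp n^{-1/(2m+2+d)}$ and $\varepsilon\asymp h^m$. Take $\varrho=h^{-(m-1)/m}$. The size conditions hold for large $n$, and $\varrho^m\varepsilon\asymp h$. Hence $\mathsf A\lesssim h^{2m}$. By Markov's inequality the tail term is $O(h^{(2m+4)(m-1)/m})$, which is $O(h^{2m})$ because $m\ge2$. ∎

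### E.2 Proof of Theorem 2

Let $(h_0,L_0)$ be the pair in part (a). Since $h_0\le n^{-\gamma}$, it belongs to the family in part (b) for large $n$. Take
$$\bar h=n^{-\gamma},\qquad\delta=h_0,\qquad\varrho=n^{\gamma/(2a+2b)},\qquad q\ge2a+4(a+b)/\gamma.$$
Then $\varepsilon\asymp h_0^m$ and $V(W,L_0)/(nh_0^2)\asymp h_0^{2m}$.

**Step 1: Check admissibility.** On $Q_{2\varrho}$, the quantities $|s^*|$, $|J_{s^*}|$ and $\xi/\delta$ are $O(n^{\gamma/2})$. For large $n$, Proposition D.1 therefore gives $f_0\in\mathcal F_{W,L_0}$. For $x\in Q_\varrho$ and $z\in Q_{r\bar h}$, we also have $|\log p(x+z)-\log p(x)|\lesssim n^{-\gamma/2}$. Thus $\tau\le\mathbb P(|X|_\infty>\varrho)$.

**Step 2: Combine the errors.** Since $q\ge2a+2b+2$, we have $P\xi^2\lesssim h_0^{2m}$. The term $M^2\tau$ and the contributions from outside $Q_\varrho$ are bounded by a constant times
$$\mathbb E\big[(n^{2\gamma}+\langle X\rangle^{2a})\mathbf 1\{|X|_\infty>\varrho\}\big]\lesssim n^{2\gamma}\varrho^{2a-q}\le n^{-1}.$$
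Hence
$$\mathcal R_{h_0}(f_0)+h_0^2\|J_{f_0}-J_{s^*}\|^2+M^2\tau\lesssim h_0^{2m}.$$
Proposition C.1 gives the score bound in both parts. In part (a), Lemma B.1 gives the Jacobian bound as in Appendix E.1. ∎

### E.3 Proof of Theorem 3

We use the standard hypercube construction. Divide $[0,1]^{d_*}$ into cubes of side $1/N$, where $N=\lceil n^{1/(2m+2+d_*)}\rceil$. At least half of them have probability at most $2N^{-d_*}$ under the corresponding marginal of $p_0$. Index these cubes by their corners $k/N$.

For a nonzero $\zeta\in C_c^\infty((0,1)^{d_*})$ and bits $\omega_k\in\{0,1\}$, put
$$u_\omega(y)=cN^{-m-1}\sum_k\omega_k\zeta(Ny-k).$$
For small $c$, the densities $p_\omega\propto p_0e^{u_\omega}$ belong to $\mathcal P(p_0,\eta)$. They are uniformly bounded below on $[0,1]^d$.

Suppose $\omega$ and $\omega'$ differ in one bit. The squared $L^2(dx)$ distance between $\sqrt{p_0}e^{u_\omega/2}$ and $\sqrt{p_0}e^{u_{\omega'}/2}$ is $O(c^2N^{-2m-2-d_*})=O(c^2/n)$. Both functions have norms bounded below, so normalizing them increases this by at most a constant factor. For small $c$, the two $n$-fold product laws thus have squared Hellinger distance at most one.

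By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has expected Hamming error $\gtrsim N^{d_*}$ for some $\omega$.

On the $k$th cube times $[0,1]^{d-d_*}$, the score depends only on $\omega_k$. Its two versions have squared $L^2(dx)$ distance of order $N^{-2m-d_*}$, and their Jacobians have squared distance of order $N^{-2(m-1)-d_*}$. Decoding each bit by the nearer version gives risks $\gtrsim N^{-2m}$ and $\gtrsim N^{-2(m-1)}$. ∎

### E.4 Proof of Theorem 4

Let $f_0$ belong to the class over which we minimize, and put $g_f=\ell_\phi(f)-\ell_\phi(f_0)$. For $\theta$ below a fixed constant, Lemmas C.1 and C.2, Jensen's inequality and (B.2) give
$$\mathbb E_{\mathcal D}\mathcal E(\widetilde s)\le\mathcal E(f_0)+\theta\,\mathbb E_{\mathcal D}Pg_{\widetilde s}^2+\frac{CV}{n\theta},\qquad Pg_f^2\lesssim\|f-f_0\|^2+\|J_f-J_{f_0}\|^2.\tag{E.1}$$

**Parts (a) and (c).** Apply Proposition D.1 with $\delta=\varepsilon^{1/m}$ in (a), and with $\delta=h\asymp\varepsilon^{1/m}$ in (c). Take $\varrho=c\delta^{-(m-1)/m}$ with $c$ small. As in Appendix E.1, $f_0$ satisfies the envelopes, and
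$$\mathcal E(f_0)+\delta^2\|J_{f_0}-J_{s^*}\|^2\lesssim\delta^{2m}.$$

In (a), use $Pg_f^2\lesssim1$ and $\theta=\sqrt{V/n}$. The risk is $O(L^{-4m/d}+L/\sqrt n)$, which is the stated rate.

In (c), Property 3 places $f_0$ in the restricted class. The density varies by a bounded factor on each cell. Equivalence of norms on a fixed space of polynomials therefore gives $\|J_f-J_{f_0}\|\lesssim h^{-1}\|f-f_0\|$. With $\theta=ch^2$ and $c$ small, the variance term in (E.1) is absorbed using (B.1). The score risk is $O(h^{2m}+V/(nh^2))=O(h^{2m})$, and the same norm inequality gives the Jacobian rate.

**Part (b), Step 1: Construct a shallow comparator.** Take $\varrho=C\log n$, $\delta=C'\varrho W^{-1/d}$ and $f_0=(I_\delta s^*)\circ\Pi$. Step 2 of Proposition D.1 applies with $g=s^*$ and $\xi=\delta^m$. It shows that $f_0$ satisfies the envelopes for large $n$, and the exponential moment gives $\mathcal E(f_0)\lesssim\delta^{2m}+1/n$.

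One ReLU layer computes the projection of each $x_j$ onto every grid interval in $[-\varrho',\varrho']$. The function $f_0$ is a linear combination of $O((\varrho/\delta)^d)$ monomials of degree below $2md$ in these features. Binary product trees compute them in $\lceil\log_2(2md)\rceil$ ReQU layers. Hence $f_0\in\mathcal F_{W,L}$ when $C'$ is large.

**Part (b), Step 2: Count oscillations.** Along a line, each layer splits each polynomial piece of a network into at most $2^LW+1$ pieces, of degree at most $2^L$. Since $L$ is fixed, each coordinate $u$ of $f-f_0$ has at most $N\asymp W^L$ monotone pieces on any line.

On a bounded monotone piece with increment of size $\Delta$, the bound $|u'|\le2B$ gives
$$\int u'^2\le2B\Delta,\qquad\int u^2\ge\frac1{2B}\int u^2|u'|\ge\frac{\Delta^3}{24B}.$$
By Hölder's inequality, $\int u'^2\lesssim N^{2/3}(\int u^2)^{1/3}$ on every unit interval. Fubini's theorem and Jensen's inequality extend this to each partial derivative on any unit cube $U$.

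Because the score is bounded, $p\asymp\mathbb P(X\in U)$ on $U$. Summing over a tiling by unit cubes and applying Jensen's inequality again gives $\|J_f-J_{f_0}\|^2\lesssim N^{2/3}\|f-f_0\|^{2/3}$. Since $f-f_0$ is bounded, the same bound holds for $Pg_f^2$. Young's inequality and (B.1) now yield
$$\theta Pg_f^2\le\tfrac12\{\mathcal E(f)+\mathcal E(f_0)\}+C\theta^{3/2}N.$$

**Part (b), Step 3: Balance the terms.** Take $\theta=(V/(nN))^{2/5}$ in (E.1), and use $V\lesssim W^2\log n$. This gives
$$\mathbb E_{\mathcal D}\mathcal E(\widetilde s)\lesssim(\log n)^{2m}W^{-2m/d}+W^{2L/5}\Big(\frac{W^2\log n}{n}\Big)^{3/5}.$$
The stated width balances the two powers of $n$, and (B.1) converts the result into the score bound. ∎
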